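# COUPLING THE SEQUENTIAL AND THE USUAL BOOTSTRAP BELOW THE RATE $n^{-3/4}$

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

The sequential bootstrap resamples from $n$ observations until about $.632n$ distinct ones have been drawn. Rao, Pathak and Koltchinskii proved that, uniformly over a Donsker class, its empirical measure is within $O_p(n^{-3/4})$ of Efron's when both resamples are read from one sequence of draws. We construct closer couplings that leave both bootstrap distributions unchanged. For every countable Donsker class the expected distance can be made $o(n^{-3/4})$, and no faster rate holds for all such classes. If, in addition, any $t$ points have combinatorial discrepancy at most $\psi(t)$, where $\psi$ is nondecreasing and $\psi(t)/\sqrt t$ is nonincreasing, the distance can be made $O_p(\psi(\sqrt n)/n)$. This gives, in probability, the rates $n^{-1}$ for distribution functions on the line, $n^{-1+1/(2p)}$ in $p$-variation, and $n^{-3/4-1/(4d)}$ for half-spaces in $R^d$. No coupling improves the first two for a continuous distribution, or the third for the uniform distribution on a cube.

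*Keywords and phrases:* bootstrap, sequential resampling, coupling, empirical processes, discrepancy, $p$-variation, quantiles

*AMS subject classification:* Primary 62G09; Secondary 60F17, 11K38

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations with distribution $P$ and empirical measure $P_n$. Efron's (1979) bootstrap makes $n$ draws with replacement from the sample, so the number of distinct observations it uses is random. Rao, Pathak and Koltchinskii (1997), cited below as RPK, fix that number at $m=\lfloor(1-e^{-1})n\rfloor$ and let the number of draws be random instead.

Write $\Delta_n$ for the difference between the empirical measures of the sequential and the usual resample. For a signed measure $\lambda$, put $\|\lambda\|_{\mathcal F}=\sup_{f\in\mathcal F}|\lambda f|$. The main result of RPK, their Theorem 4.1, is that
$$\|\Delta_n\|_{\mathcal F}=O_p(n^{-3/4})\tag{1.1}$$
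for every $P$-Donsker class $\mathcal F$. They obtain the same rate for distribution functions, for $p$-variation with $p>2$, and for quantiles.

Babu, Pathak and Rao (1999, 2000) went on to study second-order correctness through an approximating Poisson scheme, and Shoemaker and Pathak (2001) compared the two methods numerically. We know of no improvement of the uniform bound (1.1). On the line one could try to compare each resample with a Gaussian process, following Komlós, Major and Tusnády (1975); see Csörgő, Horváth and Kokoszka (2000) for Efron's bootstrap. Such approximations carry an error of order $n^{-1}\log n$.

The bound (1.1) concerns one particular joint construction of the two resamples, and for that construction it is exact (Lemma 2.1). Each bootstrap method, however, is determined by its own conditional distribution given the data. We therefore ask how close the resamples can be brought while both of these distributions are kept exactly.

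For every countable Donsker class we obtain $E\|\Delta_n\|_{\mathcal F}=o(n^{-3/4})$ (Theorem 4.1). Explicit rates follow under a discrepancy condition.

**Condition (D).** There is a nondecreasing $\psi:[1,\infty)\to[1,\infty)$, with $\psi(t)/\sqrt t$ nonincreasing, such that for all $t\ge1$ and all points $x_1,\dots,x_t$,
$$\min_{z\in\{-1,1\}^t}\ \sup_{f\in\mathcal F\cup\{1\}}\Big|\sum_{i=1}^t z_if(x_i)\Big|\le\psi(t).$$

For a countable Donsker class satisfying (D), our main result, Theorem 3.1, gives a coupling with
$$\|\Delta_n\|_{\mathcal F}=O_p\big(\psi(\sqrt n)/n\big).\tag{1.2}$$
The rate (1.1) reflects the size of a sum of $\sqrt n$ terms with random signs. In (1.2) the signs are the best ones, and no logarithmic factor is lost. Section 4 derives the following rates in probability.

| Distance | RPK | This paper | Shown optimal over all couplings |
|---|---|---|---|
| Countable Donsker class | $n^{-3/4}$ | $o(n^{-3/4})$, also in mean | as a bound for all such classes |
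| Half-spaces in $R^d$, $d\ge2$ | $n^{-3/4}$ | $n^{-3/4-1/(4d)}$ | for $P$ uniform on a cube |
| Distribution functions on $R$ | $n^{-3/4}$ | $n^{-1}$ | for continuous $P$ |
| $p$-variation on $R$ | $n^{-3/4}$, $p>2$ | $n^{-1+1/(2p)}$, $p\ge1$ | for continuous $P$ |
| Distribution functions on $R^d$, $d\ge2$ | $n^{-3/4}$ | $n^{-1}(\log n)^{d-1/2}$ | not claimed |
| A quantile (positive continuous density) | $n^{-3/4}$ | $n^{-1}$ | not claimed |

Countability serves only to ensure measurability. Half-lines, orthants and half-spaces are pointwise limits of those with rational parameters, so they are covered.

## 2. A COUPLING APPROACH

Let $I_1,I_2,\dots$ be independent and uniform on $[n]=\{1,\dots,n\}$, and independent of the data. We call this sequence the *stream*. Let $W(t)\in Z_+^n$ be the vector of counts $W_i(t)=\#\{s\le t:I_s=i\}$. Write $|x|=\sum_i|x_i|$ and $\mathbf 1=(1,\dots,1)$. For a count vector $w$, put
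$$P^w=|w|^{-1}\sum_iw_i\delta_{X_i},\qquad \bar w=w-\frac{|w|}{n}\mathbf 1 .$$
The symbols $\hat E$ and $\widehat{\Pr}$ denote expectation and probability given the data; $E$ and $\Pr$ are unconditional.

A *symmetric size* is a positive integer $N=N_n$, determined by the stream, that does not change when one permutation of $[n]$ is applied to all the $I_t$. For such $N$, the vector $W(N)$ is exchangeable.

The *sequential size* is the symmetric size for which $N+1$ is the first time that $m+1$ distinct indices have appeared. In this case $N+1$ is a sum of independent geometric variables with success probabilities $1-i/n\ge e^{-1}$, $0\le i\le m$. Summing their moments and using Lyapunov's theorem gives
$$E(N-n)^4=O(n^2),\qquad (N-n)/\sqrt n\ \Rightarrow\ \mathcal N(0,e-2).\tag{2.1}$$
The variance is $\int_0^{1-1/e}x(1-x)^{-2}dx=e-2$. It is printed as $e-1$ in RPK's (2.8), which does not affect their rates.

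A *coupling* is a pair $(W,W')$ such that, given the data, $W$ has the law of $W(n)$ and $W'$ has the law of $W(N)$. The joint law may depend on the data and on $\mathcal F$. For a coupling we put
$$\Delta_n=P^{W'}-P^W,\qquad K=|W'|-n .$$
Then
$$\Delta_n=\frac1{|W'|}\sum_i\Big(\bar W'-\bar W-\frac Kn\bar W\Big)_i\delta_{X_i}
=\frac1n\sum_i\Big(\bar W'-\bar W-\frac K{|W'|}\bar W'\Big)_i\delta_{X_i}.\tag{2.2}$$
RPK use the coupling $(W(n),W(N))$. For it, (1.1) cannot be improved even for a single function.

**Lemma 2.1.** Let $N$ be the sequential size, $(W,W')=(W(n),W(N))$, $Pf=0$ and $Pf^2=1$. Then $n^{3/4}\Delta_nf\Rightarrow|Z_1|^{1/2}Z_2$, where $Z_1\sim\mathcal N(0,e-2)$ and $Z_2\sim\mathcal N(0,1)$ are independent.

**Proof:** We have $N\Delta_nf=\sum_i(W_i'-W_i)f(X_i)-KP^Wf$, and the last term is $O_p(1)$. Among $O(\sqrt n)$ consecutive draws, the expected number of coinciding pairs is bounded. Hence, given the stream, the first term is a sum of $|K|+O_p(1)$ independent copies of $f(X_1)$, up to sign and an error $O_p(1)$. Apply the central limit theorem and (2.1). ∎

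The loss in Lemma 2.1 occurs because the two resamples differ on a uniformly random set of about $\sqrt n$ indices. Our plan is to relabel the observations so that this set has low discrepancy. Relabelling disturbs the marginal laws. We show that the set can be chosen with so much randomness that the disturbance is small in total variation for each resample separately, and then we remove the disturbance.

## 3. MATHEMATICAL JUSTIFICATION: COUPLING EMPIRICAL MEASURES WITH A RANDOM SAMPLE SIZE

In this section $\mathcal F$ is a countable $P$-Donsker class with $\sup_f|Pf|<\infty$. The last condition holds under (D). Without (D) it can be arranged by centring, which does not change $\|\Delta_n\|_{\mathcal F}$. Constants $C$ may depend on $\mathcal F$ and $P$, but not on $n$.

Define a data-dependent seminorm on $R^n$ by
$$\|x\|=\sup_{f\in\mathcal F\cup\{1\}}\Big|\sum_ix_if(X_i)\Big| .$$
Let $e_i$ be the coordinate vectors and $1_B=\sum_{i\in B}e_i$. A *colouring* of $B\subset[n]$ is a vector equal to $\pm1$ on $B$ and to zero elsewhere. Let $\operatorname{disc}(B)$ be the least seminorm of a colouring of $B$. In all constructions, ties are broken by a fixed rule.

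We use three standard properties of Donsker classes (van der Vaart and Wellner (1996), Lemmas 2.3.6 and 2.3.11). The class is totally bounded in $L_2(P)$. Next,
$$\Big(E\Big\|\sum_{i\le t}(\delta_{X_i}-P)\Big\|_{\mathcal F}^{3/2}\Big)^{2/3}\le C\sqrt t .\tag{3.1}$$
Finally, for independent fair signs $\varepsilon_i$ and $\mathcal F_\eta=\{f-f':f,f'\in\mathcal F,\ P(f-f')^2\le\eta^2\}$,
$$\lim_{\eta\to0}\limsup_{t\to\infty}\,t^{-1/2}E\Big\|\sum_{i\le t}\varepsilon_i\delta_{X_i}\Big\|_{\mathcal F_\eta}=0.\tag{3.2}$$

It follows from (3.1) that $\kappa:=E\|e_1\|<\infty$ and that
$$\big(E\|\bar W(t)\|^{3/2}\big)^{2/3}\le C\sqrt t,\qquad t\le2n.\tag{3.3}$$
To see (3.3), write
$$\sum_i\bar W_i(t)\delta_{X_i}=\sum_{j\ge1}\ \sum_{i:W_i(t)\ge j}(\delta_{X_i}-P)-t(P_n-P).$$
The $j$th inner sum has on average at most $t2^{j-1}/j!$ terms. Apply (3.1) given the stream, and then the inequalities of Jensen and Minkowski.

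We first randomize optimal colourings. Fix the data, a set $T\subset[n]$, and a power of two $g$. Assign the elements of $T$ independently and uniformly to $g$ groups. Colour each group optimally, multiply these colourings by independent fair signs, and add them. We call the result $z$ the *$g$-colouring* of $T$. Its law is symmetric, and
$$\|z\|\le g\max_{B\subset T}\operatorname{disc}(B).\tag{3.4}$$
The proof of the next lemma iterates an entropy argument of Kim, Matoušek and Vu (2005), which corresponds to $g=2$; see also Cai et al. (2024, Appendix B). A related counting bound is Theorem 1 of Kopparty, Lev, Saraf and Sudan (2011).

**Lemma 3.1 (Entropy lemma).** Let $\omega_i\ge0$, $i\in T$, and list $T$ in order of nonincreasing $\omega_i$. Let $\theta_i$ be the conditional probability that $z_i=1$, given the preceding coordinates of the $g$-colouring $z$. Then
$$\hat E\sum_{i\in T}\omega_i\theta_i1\{z_i=1\}\le\frac14\Big(1+\frac2g\Big)\sum_{i\in T}\omega_i .$$

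**Proof:** Let $H$ denote Shannon entropy. We claim that
$$H(z_A)\ge(1-1/g)|A|\log2\qquad\text{for all }A\subset T.\tag{3.5}$$
This is trivial for $g=1$. Suppose it holds for $g$ and all $T$, and let $z$ be the $2g$-colouring. Let $B$ be the union of the first $g$ groups, and obtain $z'$ from $z$ by reversing the signs outside $B$. Then $z'$ has the law of $z$, and $(z_A,z'_A)$ determines $B\cap A$. Given $B$, the restrictions of $z$ to $B$ and $T\setminus B$ are independent $g$-colourings. Therefore
$$2H(z_A)\ge H(z_A,z_A')\ge H(B\cap A)+H(z_A\mid B)\ge(2-1/g)|A|\log2,$$
which proves the claim.

A Bernoulli$(\theta)$ variable has entropy at most $\log2-2(\theta-\frac12)^2$. By the chain rule and (3.5), every initial segment $A$ of the list satisfies $\sum_{i\in A}\hat E(\theta_i-\frac12)^2\le|A|/(2g)$. Summation by parts gives
$$\sum_i\omega_i\hat E(\theta_i-\tfrac12)^2\le\frac1{2g}\sum_i\omega_i .$$
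Since $\hat E\theta_i=\frac12$, we have $\hat E\theta_i1\{z_i=1\}=\hat E\theta_i^2=\frac14+\hat E(\theta_i-\frac12)^2$, and the lemma follows. ∎

Colourings yield small representative subsets by repeated halving. This is the transference idea of Beck (1981). A randomized version, with a different aim, is used by Smirnov and Vershynin (2026).

Fix $p>0$, an integer $J\ge0$ with $2^Jp\le1$, and a power of two $G$. Put $g_j=G2^{\lceil j/4\rceil}$. Let $T_J$ contain each index independently with probability $2^Jp$. For $j=J,\dots,1$, draw a fresh $g_j$-colouring $z^{(j)}$ of $T_j$, and set $T_{j-1}=\{i:z_i^{(j)}=1\}$. By symmetry, $\widehat{\Pr}(i\in T_0)=p$. Since $1_{T_{j-1}}=(1_{T_j}+z^{(j)})/2$,
$$1_{T_0}-p\mathbf 1=2^{-J}(1_{T_J}-2^Jp\mathbf 1)+\sum_{j=1}^J2^{-j}z^{(j)}.\tag{3.6}$$

**Lemma 3.2 (Halving lemma).** There are positive random variables $q_i$, $i\in T_0$, such that
$$\hat E\sum_{i\in T_0}q_i\le e^{8/G}np^2,\qquad
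\hat E\Big[1\{A\subset T_0\}\prod_{i\in A}q_i^{-1}\Big]\le1\quad\text{for all }A\subset[n].\tag{3.7}$$

**Proof:** Start with $q_{i,J}=2^Jp$ on $T_J$. At stage $j$, condition on the earlier stages and take the $\theta_i$ of Lemma 3.1 for the weights $\omega_i=q_{i,j}$. Put $q_{i,j-1}=q_{i,j}\theta_i$ for $i\in T_{j-1}$, and finally $q_i=q_{i,0}$.

The expected total weight starts at $4^Jnp^2$. Stage $j$ multiplies it by at most $\frac14(1+2/g_j)$, and $\sum_j2/g_j\le8/G$. This gives the first bound.

For $A\subset T_j$, the conditional expectation of $\prod_{i\in A}1\{z_i^{(j)}=1\}/\theta_i$, with $0/0=0$, is at most one. To see this, integrate out the coordinates from last to first. Hence $\hat E[1\{A\subset T_j\}\prod_{i\in A}q_{i,j}^{-1}]$ does not increase as $j$ decreases. At $j=J$ it equals one. ∎

For $1\le u\le n$, define the nonrandom quantity
$$b_n(G,u)=1+\sup_{0<p\le u/n}\ \min_{J}\ E\|1_{T_0}-p\mathbf 1\| .$$

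**Lemma 3.3.** (i) Under (D), $b_n(G,u)\le C(G\psi(u)+u/\sqrt n)$.

(ii) With or without (D), $b_n(G,L\sqrt n)=o(n^{1/4})$ for fixed $G$ and $L$.

**Proof:** Put $p'=2^Jp$. The measure with weights $1_{T_J}-p'\mathbf 1$ equals
$$\sum_{i\in T_J}(\delta_{X_i}-P)-p'\sum_{i\le n}(\delta_{X_i}-P)+(|T_J|-np')P .$$
By (3.1), the first term of (3.6) therefore has expected seminorm at most $C2^{-J/2}\sqrt{np}$.

(i) Take $J$ maximal, so that $2^{-J}<2p$. The first term then contributes at most $Cu/\sqrt n$. By (D), $\operatorname{disc}(B)\le\psi(u)(1+\sqrt{|B|/u})$ for every $B$. Also $E|T_j|\le2^ju$. By (3.4), the other terms contribute at most
$$\psi(u)\sum_{j\ge1}2^{-j}g_j(1+2^{j/2})\le CG\psi(u).$$

(ii) We first show that $D(t):=E\max_{B\subset[t]}\operatorname{disc}(B)$ is $o(\sqrt t)$. Fix $\eta>0$. Take a sufficiently fine finite $L_2(P)$-net of $\mathcal F$, and approximate its members in $L_2(P)$ by simple functions. By (3.2), each $f\in\mathcal F\cup\{1\}$ is then the sum of one of finitely many simple functions and a member of a class $\mathcal R$ satisfying
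$$E\Big\|\sum_{i\le t}\varepsilon_i\delta_{X_i}\Big\|_{\mathcal R}\le\eta\sqrt t\qquad\text{for large }t .$$
The simple functions are constant on the cells of one finite partition.

Given $B\subset[t]$, pair indices whose observations lie in the same cell, leaving at most one unpaired index in each cell. Give independent fair signs to the unpaired indices and to the first member of each pair. Give each second member the sign opposite to its partner's. The simple functions contribute at most a constant $C_\eta$. The class $\mathcal R$ contributes two Rademacher sums over subsets of $[t]$. By Jensen's inequality, each has conditional mean norm at most $\hat E\|\sum_{i\le t}\varepsilon_i\delta_{X_i}\|_{\mathcal R}$, which does not depend on $B$. Thus $D(t)\le C_\eta+2\eta\sqrt t$ for large $t$, as required.

Now keep $J$ fixed. Since $T_j\subset T_J$ and $T_J$ is independent of the data, (3.4) and (3.6) give
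$$E\|1_{T_0}-p\mathbf 1\|\le C2^{-J/2}\sqrt{np}+CG\,ED(|T_J|).$$
The last term is $o(n^{1/4})$, uniformly in $p\le L/\sqrt n$. Let $n\to\infty$ and then $J\to\infty$. ∎

The next lemma gives a low-discrepancy set of a prescribed size, two independent copies of which overlap hardly more than two uniform sets do.

**Lemma 3.4.** Let $0<\alpha\le1/10$, and let $G$ be a power of two with $e^{8/G}\le1+\alpha^6$. Let $1\le u\le n/2$ and $b=b_n(G,2u)$, and let $k$ be an integer with $\alpha^{-3}b<k\le u$. For data outside an event of probability at most $4\alpha$, there is a random $k$-element set $S\subset[n]$ that always satisfies
$$\|1_S-(k/n)\mathbf 1\|\le C_\alpha b,\qquad\sum_{i\in S}\|e_i\|\le C_\alpha k,\tag{3.8}$$
and for which
$$M_\ell:=\sum_{|A|=\ell}\widehat{\Pr}(A\subset S)^2\le\frac{((1+9\alpha)k^2/n)^\ell}{\ell!},\qquad\ell\ge1.\tag{3.9}$$

**Proof:** Put $h=b/\alpha^2<\alpha k$ and $p=(k+h)/n$. Choose $J$ with $E\|1_{T_0}-p\mathbf 1\|\le b$. By (3.7),
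$$\hat E\sum_{i\in T_0}\frac{(q_i-p)^2}{q_i}\le(1+\alpha^6)np^2-2np^2+np^2=\alpha^6np^2 .$$
The Cauchy–Schwarz inequality gives $\hat E\sum_{T_0}|q_i-p|\le2\alpha^3np^2$. Let $\mathcal E$ be the event that
$$\|1_{T_0}-p\mathbf 1\|\le h,\qquad\sum_{T_0}|q_i-p|\le\alpha np^2,\qquad\sum_{T_0}\|e_i\|\le\alpha^{-2}\kappa np .$$
By Markov's inequality, $\Pr(\mathcal E^c)\le4\alpha^2$. Hence $\widehat{\Pr}(\mathcal E)\ge1-\alpha$ for data outside an event of probability at most $4\alpha$. Fix such data.

On $\mathcal E$ we have $k\le|T_0|\le k+2h$, because the seminorm includes the constant function. Draw $T_0$ conditionally on $\mathcal E$, and obtain $S$ by deleting the $|T_0|-k$ indices with smallest $\|e_i\|$. The seminorms of the deleted vectors sum to at most $(2h/k)\sum_{T_0}\|e_i\|\le C_\alpha h$. Also
$$\|(h/n)\mathbf 1\|\le\frac hk\|p\mathbf 1\|\le\frac hk\Big(h+\sum_{T_0}\|e_i\|\Big)\le C_\alpha h .$$
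This proves (3.8).

On $\mathcal E$ we also have $\sum_{T_0}q_i\le p(k+2h)+\alpha np^2\le(1+5\alpha)k^2/n$. By Cauchy–Schwarz and the second bound in (3.7),
$$\widehat{\Pr}(A\subset S)^2\le\frac{\widehat{\Pr}(\mathcal E,\ A\subset T_0)^2}{(1-\alpha)^{2}}
\le\frac1{(1-\alpha)^{2}}\hat E\Big[1_{\mathcal E}1\{A\subset T_0\}\prod_{i\in A}q_i\Big].$$
Summing over $|A|=\ell$ gives $M_\ell\le(1-\alpha)^{-2}((1+5\alpha)k^2/n)^\ell/\ell!$. Since $(1+5\alpha)(1-\alpha)^{-2}\le1+9\alpha$, (3.9) follows. ∎

For $w\in Z_+^n$ and $S_0\subset[n]$, put
$$n_j=\#\{i:w_i=j\},\qquad k_j=\#\{i\in S_0:w_i=j\},\qquad\Xi(w,S_0)=\sum_{j:n_j>0}k_j^2/n_j .$$
A permutation $\sigma$ of $[n]$ acts on vectors by $(\sigma w)_{\sigma(i)}=w_i$. We now bound the effect of relabelling by the second moment method for planted sets; compare Mossel, Niles-Weed, Sun and Zadik (2022).

**Lemma 3.5 (Relabelling lemma).** Let $1\le|S_0|=k\le n/4$ and $\Xi(w,S_0)\le L$. Let $S$ be a random $k$-element set satisfying (3.9), with $\alpha\le1/10$. Given $S$, let $\sigma$ be uniform among the permutations with $\sigma(S_0)=S$. Then the law of $\sigma w$ is within $C_L(\alpha+1/k)^{1/2}$, in total variation, of the uniform law $U$ on the rearrangements of $w$.

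**Proof:** Put $\delta=k^2/n$. By Cauchy–Schwarz, $\delta\le\Xi(w,S_0)\le L$. Given $S$, the law of $\sigma w$ is $U$ conditioned on the event $\mathcal A_S$ that each value $j$ occurs $k_j$ times on $S$. The ratio
$$\Gamma(s)=\frac{U(\mathcal A_S\cap\mathcal A_{S'})}{U(\mathcal A_S)U(\mathcal A_{S'})}$$
depends only on $s=|S\cap S'|$. If $S'$ is an independent copy of $S$, the chi-square divergence of the law of $\sigma w$ from $U$ is $\chi^2=\hat E\,\Gamma(|S\cap S'|)-1$.

Write $(x)_r=x(x-1)\cdots(x-r+1)$. Sum over the numbers $s_j\le k_j$ of occurrences of each value on $S\cap S'$. This gives
$$\Gamma(s)=\frac{(n)_k^2}{(n)_{2k-s}(k)_s^2}\sum_{\sum s_j=s}\frac{s!}{\prod_js_j!}\prod_j\frac{(k_j)_{s_j}^2(n_j)_{2k_j-s_j}}{(n_j)_{k_j}^2}.$$
We have $(n_j)_{2k_j-s_j}\le(n_j)_{k_j}^2/(n_j)_{s_j}$ and $k_j\le n_j$. So the $j$th factor in the product is at most $(k_j^2/n_j)^{s_j}$, and the sum is at most $L^s$. Further,
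$$(k)_s\ge(k/e)^s,\qquad\frac{(n)_k^2}{(n)_{2k-s}}\le n^s(1-2k/n)^{-2k}\le n^se^{8\delta}.$$
Hence $\Gamma(s)\le e^{8L}(e^2L/\delta)^s$.

Expand $\Gamma(s)=\sum_{\ell=0}^kc_\ell\binom s\ell$. The coefficients satisfy
$$|c_\ell|=\Big|\sum_{s\le\ell}(-1)^{\ell-s}\binom\ell s\Gamma(s)\Big|\le e^{8L}(9L/\delta)^\ell .$$
With $M_0=1$, we have $1+\chi^2=\sum_\ell c_\ell M_\ell$. For a uniform $k$-element set, $\chi^2=0$ and $M_\ell$ equals $M_\ell^0=\binom k\ell^2/\binom n\ell$. In general, Cauchy–Schwarz gives
$$M_\ell\ge M_\ell^0\ge(1-\ell^2/k)\,\delta^\ell/\ell! .$$
Therefore
$$\chi^2=\sum_{\ell=1}^kc_\ell(M_\ell-M_\ell^0)\le e^{8L}\sum_{\ell\ge1}\frac{(9L)^\ell}{\ell!}\Big((1+9\alpha)^\ell-1+\frac{\ell^2}k\Big)\le C_L\Big(\alpha+\frac1k\Big).$$
The total variation distance is at most $\sqrt{\chi^2}$. ∎

**Lemma 3.6.** Suppose that $N-n=O_p(\sqrt n)$, and let $S_0=\{i:W_i(N)\ne W_i(n)\}$. Then the three variables $|N-n|-|S_0|$, $\ \Xi(W(n),S_0)$ and $\Xi(W(N),S_0)$ are $O_p(1)$.

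**Proof:** It suffices to work on the event $t_-\le N\le t_+$, where $t_\pm=n\pm\lceil L\sqrt n\rceil$ and $L$ is fixed. The first variable is at most the number of coinciding pairs among the draws at times in $(t_-,t_+]$. That number has bounded mean.

Let $B\supset S_0$ be the set of indices drawn at those times, and put $r_j=\#\{i\in B:W_i(t_+)\ge j\}$. For $j\ge1$ and $t_+\le2n$, the index of a given draw occurs at least $j-1$ other times up to $t_+$ with probability at most $2^{j-1}/(j-1)!$. Hence $Er_j\le(t_+-t_-)3^j/j!$ for all $j\ge0$. By Markov's inequality and a union bound,
$$r_j\le C_1\sqrt n\,4^j/j!\qquad\text{for all }j\ge0\tag{3.10}$$
with probability as close to one as we wish, if $C_1$ is large. For large $n$, (3.10) forces $r_j=0$ whenever $j!>n^{2/3}$.

Now let $j!\le n^{2/3}$, so that $j=o(\log n)$. Put $n_j(t)=\#\{i:W_i(t)=j\}$. For large $n$, $En_j(n)\ge n/(3\,j!)$. Deleting a given draw changes $n_j(n)$ by at most one, and does so with probability at most $(j+1)/j!$. The Efron–Stein inequality gives $\operatorname{Var}n_j(n)\le n(j+1)/j!$. Thus
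$$\Pr\{n_j(n)<n/(4\,j!)\}\le144(j+1)j!/n,$$
and the sum of these probabilities over $j!\le n^{2/3}$ tends to zero.

Suppose that none of these events occurs and that (3.10) holds. For $t_-\le t\le t_+$ we have $|n_j(t)-n_j(n)|\le r_j$. So, for large $n$, $n_j(t)\ge n/(5\,j!)$ whenever $j!\le n^{2/3}$. At most $r_j$ indices of $S_0$ have $W_i(t)=j$. Hence $\Xi(W(t),S_0)\le5C_1^2\sum_j16^j/j!$ for all such $t$. ∎

**Lemma 3.7.** Let $N$ be a symmetric size with $N-n=O_p(a_n)$, where $1\le a_n\le\sqrt n$. For every $\epsilon>0$ there are constants $G,L,C_\epsilon$ such that, for all large $n$, some coupling satisfies
$$\Pr\big\{\|\bar W'-\bar W\|>C_\epsilon\,b_n(G,2La_n)\ \text{ or }\ |W'-W|>La_n\big\}\le\epsilon .$$

**Proof:** Take $S_0$ as in Lemma 3.6, and put $k=|S_0|$. Call the stream *regular* if $|N-n|\le La_n$ and the three variables of Lemma 3.6 are at most $L$. Choose $L\ge1$ so that this has probability at least $1-\epsilon/4$ for large $n$. With $C_L$ from Lemma 3.5, choose $\alpha\le1/10$ such that $4\alpha\le\epsilon/4$ and $2C_L\sqrt{2\alpha}\le\epsilon/4$. Take $G$ and $b$ as in Lemma 3.4, with $u=La_n$.

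Given the data and the stream, choose a permutation $\sigma$ according to three cases.

(a) The stream is regular, $k>\alpha^{-3}b$, and the data are outside the exceptional event of Lemma 3.4 for this $k$. Draw $S$ from that lemma, and let $\sigma$ be uniform subject to $\sigma(S_0)=S$.

(b) The stream is regular and $k\le\alpha^{-3}b$. Let $\sigma$ be uniform.

(c) Neither (a) nor (b) holds. Again let $\sigma$ be uniform.

Since $k$ is independent of the data, case (c) has probability at most $\epsilon/2$. Put $V=\sigma W(n)$ and $V'=\sigma W(N)$.

In case (a), $1/k\le\alpha$. By Lemma 3.5, given the data and the stream, each of $V,V'$ is therefore in all cases within $\epsilon/8$ in total variation of a uniform rearrangement of the corresponding vector. Both $W(n)$ and $W(N)$ are exchangeable. Averaging over the stream shows that, given the data, the laws of $V,V'$ are within $\epsilon/8$ of those of $W(n),W(N)$. Apply a maximal coupling to each, conditionally on the data. This gives a coupling $(W,W')$, with exactly the required marginals, such that
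$$\Pr\{(W,W')\ne(V,V')\}\le\epsilon/4 .$$

In cases (a) and (b), $|V'-V|=|N-n|\le La_n$. In case (b), $\sigma$ is independent of the data. So the mean of $\|\bar V'-\bar V\|$ given the stream is at most $2\kappa|N-n|\le2\kappa(L+\alpha^{-3}b)$.

In case (a), write $W(N)-W(n)=\pm(1_{S_0}+r)$, where $r\ge0$ is supported on $S_0$ and $|r|\le L$. Then
$$\|\bar V'-\bar V\|\le\|1_S-(k/n)\mathbf 1\|+\|\sigma r\|+L\|\mathbf 1/n\| .$$
The first term is at most $C_\alpha b$. Each point of $S_0$ is sent to a uniform point of $S$, so by (3.8) the second term has conditional mean at most $LC_\alpha$. The third has mean at most $L\kappa$.

Since $b\ge1$, the expectation of $\|\bar V'-\bar V\|$ over cases (a) and (b) is at most $C_{\alpha,L}b$. Markov's inequality, with $C_\epsilon=4C_{\alpha,L}/\epsilon$, completes the proof. ∎

The coupling in Lemma 3.7 depends on $\epsilon$. We remove this dependence by Kantorovich–Rubinstein duality (Villani (2009), Chapter 5). It states that the least mean distance over couplings of two measures of equal mass, with finite first moments, is the largest difference between their integrals of a 1-Lipschitz function.

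**Lemma 3.8.** Let $\mu,\nu$ be probability measures on a countable metric space with metric $d$. Put $d_l=\min(d/l!,1)$, and let $\rho_l$ be the infimum of $\int d_l\,d\pi$ over joint laws $\pi$ with marginals $\mu,\nu$. Then a single such $\pi$ satisfies
$$\pi\{d>l!\}\le\rho_l+1/l\qquad\text{for all }l\ge1 .$$

**Proof:** We construct measures $0=\pi_0\le\pi_1\le\cdots$, where $\pi_l$ is supported on $\{d\le l!\}$ and has marginals $\mu_l\le\mu$ and $\nu_l\le\nu$. Suppose $\pi_{l-1}$ is given. For every $\phi$ that is 1-Lipschitz for $d_l$,
$$(\mu-\mu_{l-1})\phi-(\nu-\nu_{l-1})\phi\le\rho_l+\int d_l\,d\pi_{l-1}\le\rho_l+1/l .$$
By duality, the two remainders have a joint measure under which the integral of $d_l$ is at most $\rho_l+1/l$. Add its restriction to $\{d\le l!\}$ to $\pi_{l-1}$, and call the result $\pi_l$. The mass still missing is at most $\rho_l+1/l$, which tends to zero by dominated convergence. The limit of the $\pi_l$ is the required law. ∎

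*Remark on measurability.* The set of joint laws with the marginals of $W(n)$ and $W(N)$ is compact in total variation and does not depend on the data. All costs used below are continuous on this set. Their infima are therefore measurable in the data. Taking the first suitable member of a fixed dense sequence gives a measurable choice that attains the required bounds to within $1/n$.

We can now prove the main result.

**Theorem 3.1.** Let $\mathcal F$ be a countable $P$-Donsker class satisfying (D). Let $N$ be a symmetric size with $N-n=O_p(a_n)$, where $1\le a_n\le\sqrt n$. Then there are couplings such that
$$\|\Delta_n\|_{\mathcal F}=O_p\big(\psi(a_n)/n\big)\qquad\text{and}\qquad|W'-W|=O_p(a_n).$$

**Proof:** Given the data, apply Lemma 3.8 to the laws of $W(n)$ and $W(N)$, with the metric
$$d(w,w')=\frac{\|\bar w'-\bar w\|}{\psi(a_n)}+\frac{|w'-w|}{a_n}.$$
Write $\rho_{n,l}$ for the infima in that lemma. We obtain couplings with
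$$\Pr\{d(W,W')>l!\}\le E\rho_{n,l}+1/l+1/n\qquad\text{for all }l .$$
For fixed $G$ and $L$, Lemma 3.3(i) gives $b_n(G,2La_n)=O(\psi(a_n))$. By Lemma 3.7, for each $\epsilon>0$ there is thus a constant $C'_\epsilon$ such that $\limsup_nE\rho_{n,l}\le\epsilon+C'_\epsilon/l!$ for all $l$. Letting $l\to\infty$ and then $\epsilon\to0$ shows that $d(W,W')=O_p(1)$.

Finally, $|W'|/n\to1$ in probability, and $|K|\,\|\bar W\|/n=O_p(a_n/\sqrt n)=O_p(1)$ by (3.3). The first identity in (2.2) gives the bound on $\Delta_n$. ∎

*Corollary 3.1.1:* For these couplings,
$$\big\|\,|W'|^{1/2}(P^{W'}-P_n)-n^{1/2}(P^W-P_n)\big\|_{\mathcal F}=O_p\big(\psi(a_n)/\sqrt n\big).$$

Indeed, the difference equals $|W'|^{1/2}\Delta_n+(|W'|^{1/2}-n^{1/2})(P^W-P_n)$, and the last term has norm $O_p(a_n/n)$.

## 4. MATHEMATICAL JUSTIFICATION: UPPER AND LOWER RATES FOR THE SEQUENTIAL BOOTSTRAP

From now on $N$ is the sequential size. By (2.1), Theorem 3.1 applies with $a_n=\sqrt n$, which proves (1.2). We begin with a result that needs no discrepancy condition.

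**Theorem 4.1.** For every countable $P$-Donsker class $\mathcal F$ there are couplings such that
$$E\|\Delta_n\|_{\mathcal F}=o(n^{-3/4})$$
and
$$E\big\|\,|W'|^{1/2}(P^{W'}-P_n)-n^{1/2}(P^W-P_n)\big\|_{\mathcal F}=o(n^{-1/4}).$$
In particular, the bounded Lipschitz distance between the conditional laws of the two bootstrap processes in $\ell^\infty(\mathcal F)$ is $o_p(n^{-1/4})$.

**Proof:** Centre the class, and let $\mathcal W_n$ be the infimum of $\hat E\|\bar W'-\bar W\|$ over couplings. We first show that $E\mathcal W_n=o(n^{1/4})$. By duality,
$$\mathcal W_n=\sup_\phi\hat E\big[\phi(\bar W(N))-\phi(\bar W(n))\big],$$
where $\phi$ ranges over the 1-Lipschitz functions on $(R^n,\|\cdot\|)$.

Fix $R\ge1$, and put $M=\lceil R\sqrt n\rceil$ and $s=\hat E\|\bar W(M)\|$. By (3.3), $(Es^{3/2})^{2/3}\le C\sqrt M$ for large $n$. Split $\phi=\phi_1+\phi_2$, where
$$\phi_1(x)=\frac1M\sum_{t=0}^{M-1}\hat E\,\phi(x+\bar W(t)).$$

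The process $\bar W(t)$ is a random walk with centred steps, so $\hat E\|\bar W(t)\|\le s$ for $t\le M$. Thus $|\phi_2|\le s$, and $\phi_2$ is 2-Lipschitz. Use the coupling of Lemma 3.7 with a given $\epsilon$. The contribution of $\phi_2$ to $\mathcal W_n$ is at most $2\hat E\min(\|\bar W'-\bar W\|,s)$. By Lemma 3.3(ii) and Hölder's inequality, the mean of this bound is at most
$$o(n^{1/4})+C\sqrt M\,\epsilon^{1/3},\tag{4.1}$$
where $C$ does not depend on $\epsilon$ or $R$.

For $\phi_1$ we use the original stream, for which $\tau=N+1$ is a stopping time. Replacing $N$ by $\tau$ costs at most $\hat E\|e_{I_\tau}-\mathbf 1/n\|$, whose mean is at most $2\kappa$. Put $\Phi_t=\phi(\bar W(t))$. The strong Markov property and telescoping give
$$\big|\hat E\phi_1(\bar W(\tau))-\hat E\phi_1(\bar W(n))\big|
=\frac1M\Big|\hat E\sum_{t=0}^{M-1}(\Phi_{\tau+t}-\Phi_{n+t})\Big|
\le\frac1M\hat E\sum_{n\wedge\tau\le t<n\vee\tau}|\Phi_{t+M}-\Phi_t| .$$
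The event $\{n\wedge\tau\le t<n\vee\tau\}$ is determined by the first $t$ draws, so it is independent of $\bar W(t+M)-\bar W(t)$. Hence the right side is at most $sE|\tau-n|/M$, uniformly in $\phi$. The mean of this bound is at most $C\sqrt{n/M}$. Together with (4.1), this yields
$$\limsup_nn^{-1/4}E\mathcal W_n\le C\big(R^{1/2}\epsilon^{1/3}+R^{-1/2}\big).$$
Let $\epsilon\to0$ and then $R\to\infty$.

Choose couplings that attain $\mathcal W_n$ to within $1/n$. We claim that
$$E\big[|N-n|\,\|\bar W(N)\|/N\big]=O(1).\tag{4.2}$$
Note that $N\ge m\ge n/3$ for $n\ge2$. On $\{N\le2n\}$, bound $\|\bar W(N)\|$ by $\max_{t\le2n}\|\bar W(t)\|$. This maximum has $L_{3/2}$ norm $O(\sqrt n)$, by Doob's inequality and (3.3). Hölder's inequality and (2.1) then give a bounded contribution. On $\{N>2n\}$, the mean of $\|\bar W(N)\|/N$ given the stream is at most $2\kappa$, and $E|N-n|1\{N>2n\}\le E(N-n)^2/n=O(1)$. This proves (4.2).

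The first assertion follows from (4.2) and the second identity in (2.2). The difference in the second assertion equals $n^{1/2}\Delta_n+(|W'|^{1/2}-n^{1/2})(P^{W'}-P_n)$. By (4.2), its last term has mean norm $O(n^{-1/2})$. ∎

**Theorem 4.2.** Let $P$ be arbitrary.

(i) Let $\mathcal F$ consist of the indicators of a countable class of sets that picks out $O(t^d)$ subsets from any $t$ points, where $d>1$. Then there are couplings with $\|\Delta_n\|_{\mathcal F}=O_p(n^{-3/4-1/(4d)})$. For $d\ge2$, this covers half-spaces in $R^d$ and countable classes of VC dimension $d$.

(ii) For lower orthants in $R^d$, $d\ge2$, there are couplings with $\|\Delta_n\|_{\mathcal F}=O_p(n^{-1}(\log n)^{d-1/2})$.

**Proof:** These are VC classes, hence Donsker. Matoušek (1995) proved that set systems as in (i) have discrepancy $O(t^{1/2-1/(2d)})$ on $t$ points. Adjoining the whole space preserves his hypothesis. Nikolov (2017) proved that any $t$ points in $R^d$ have discrepancy $O((\log t)^{d-1/2})$ for axis-parallel boxes. Apply Theorem 3.1 with $\psi(t)=Ct^{1/2-1/(2d)}$ and with $\psi(t)=C(2d+\log t)^{d-1/2}$, respectively. ∎

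On the real line, let $F,\hat F,\tilde F$ be the distribution functions of $P,P^W,P^{W'}$. For $p\ge1$, let $v_p(f)$ be the supremum of $\sum_i|f(x_i)-f(x_{i-1})|^p$ over finite increasing sequences, and put $\|f\|_{[p]}=\|f\|_\infty+v_p(f)^{1/p}$.

**Theorem 4.3.** For every $F$ there is one sequence of couplings such that
$$\|\tilde F-\hat F\|_\infty=O_p(n^{-1}),\qquad\|\tilde F-\hat F\|_{[p]}=O_p(n^{-1+1/(2p)})\quad\text{for every }p\ge1 .$$

**Proof:** Alternating signs along the ordered points show that half-lines satisfy (D) with $\psi=1$. Theorem 3.1 gives the first bound. It also gives $v_1(\tilde F-\hat F)\le2|W'-W|/|W'|=O_p(n^{-1/2})$. Now use $v_p(f)\le(2\|f\|_\infty)^{p-1}v_1(f)$. ∎

For quantiles, Theorem 4.4 of RPK gives $n^{-3/4}$ at a point and $n^{-3/4}\sqrt{\log n}$ on compact intervals. Inverses below are left-continuous.

**Theorem 4.4.** Suppose that $P$ is concentrated on an open interval, possibly unbounded, and has a positive continuous density there. For the couplings of Theorem 4.3, every $t\in(0,1)$ and every compact $Q\subset(0,1)$,
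$$|\tilde F^{-1}(t)-\hat F^{-1}(t)|=O_p(n^{-1}),\qquad\sup_{t\in Q}|\tilde F^{-1}(t)-\hat F^{-1}(t)|=O_p(n^{-1}\log n).$$

**Proof:** If $\|\tilde F-\hat F\|_\infty\le c/n$, both quantiles lie between $\hat F^{-1}(t-c/n)$ and $\hat F^{-1}(t+c/n)$. It suffices to bound this increment for fixed $c$.

The process $\hat F^{-1}$ has the law of $F^{-1}\circ U_n^{-1}\circ V_n^{-1}$, where $U_n,V_n$ are independent uniform empirical distribution functions. The composition $U_n^{-1}\circ V_n^{-1}$ tends uniformly to the identity in probability, and $F^{-1}$ is Lipschitz on compact subsets of $(0,1)$. So we may omit $F^{-1}$.

The pointwise bound follows from two applications of
$$E[U_n^{-1}(y)-U_n^{-1}(x)]\le y-x+1/n,\qquad x\le y .$$
For the uniform bound, fix $C$. By the binomial Chernoff bound and a union bound over a grid, there is $C'$ such that, with probability tending to one, every subinterval of $[0,1]$ of length $C'n^{-1}\log n$ contains more than $C\log n+2$ of $n$ uniform observations. The increments of $U_n^{-1}$ over distances $Cn^{-1}\log n$ are then at most $C'n^{-1}\log n$. Apply this first to $V_n$ and then to $U_n$. ∎

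We finish with lower bounds. Write $Y_n\gtrsim_pr_n$ if $\lim_{c\downarrow0}\limsup_n\Pr\{Y_n<cr_n\}=0$. The proof of (ii) uses Beck's Fourier method (Beck and Chen (1987)). The discrepancy exponent for half-spaces is that of Alexander (1990).

**Theorem 4.5.** (i) If $F$ is continuous, every sequence of couplings satisfies
$$\|\tilde F-\hat F\|_\infty\gtrsim_pn^{-1},\qquad\|\tilde F-\hat F\|_{[p]}\gtrsim_pn^{-1+1/(2p)}\quad(p\ge1).$$

(ii) If $P$ is uniform on $[0,1]^d$, $d\ge2$, and $\mathcal H$ is the class of half-spaces, every sequence of couplings satisfies $\|\Delta_n\|_{\mathcal H}\gtrsim_pn^{-3/4-1/(4d)}$.

(iii) Let $P$ be uniform on $[0,1]$, and let $0<\epsilon_n\to0$. There is a countable, uniformly bounded $P$-Donsker class $\mathcal F$ for which every sequence of couplings satisfies $\|\Delta_n\|_{\mathcal F}\gtrsim_p\epsilon_nn^{-3/4}$.

**Proof:** Let $\nu_n$ be the number of nonzero coordinates of $W$. By the occupancy central limit theorem (Weiss (1958)), $(\nu_n-m)/\sqrt n$ has a nondegenerate normal limit. Hence $|\nu_n-m|\gtrsim_p\sqrt n$. The vector $W'$ has exactly $m$ nonzero coordinates, and the observations are almost surely distinct. So, whatever the coupling,
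$$\Delta_n\text{ has at least }|\nu_n-m|\text{ atoms of one sign, each of size at least }1/\max(n,|W'|).\tag{4.3}$$

(i) The supremum norm is at least half of any jump, and $v_p$ is at least the sum of the $p$th powers of the jump sizes. Apply (4.3).

(ii) Put $\lambda=\sum_i(W_i'-W_i)\delta_{X_i}-KP$. Then $|W'|\Delta_n=\lambda-K(P^W-P)$. The last term has norm $O_p(1)$, by (2.1), (3.1) and (3.3). Also $|K|\gtrsim_p\sqrt n$ by (2.1). It therefore suffices to prove that, for large $|K|$,
$$\|\lambda\|_{\mathcal H}^2\ge c_d|K|^{1-1/d}.\tag{4.4}$$

The measure $\lambda$ has total mass zero and is supported in the cube. For a unit vector $\theta$, the function $t\mapsto\lambda\{x:x\cdot\theta\le t\}$ therefore vanishes outside an interval of length $\sqrt d$. Its Fourier transform at $s$ has modulus $|\hat\lambda(s\theta)|/|s|$. Plancherel's theorem and integration over $\theta$ give
$$\int|\hat\lambda(\xi)|^2\|\xi\|_2^{-d-1}d\xi\le C\|\lambda\|_{\mathcal H}^2 .$$
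The Fourier transform of the indicator of a ball of radius $r$ has squared modulus at most $Cr^{d-1}\|\xi\|_2^{-d-1}$. A second use of Plancherel's theorem gives
$$\int\lambda(B(x,r))^2dx\le Cr^{d-1}\|\lambda\|_{\mathcal H}^2 .$$
Choose $r$ so that the ball has volume $1/(2|K|)$. For large $|K|$ we have $r\le1/4$. For $x\in[1/4,3/4]^d$, the number $\lambda(B(x,r))$ is then an integer plus $1/2$. Thus the last integral is at least $2^{-d-2}$, which proves (4.4).

(iii) Put $c_j=\sup\{\epsilon_n:n>4^{j-1}\}$, so that $c_j\downarrow0$. For $k=2^j$, divide $[0,1]$ into $k^6$ equal intervals. Let $\mathcal F^{(j)}$ consist of the functions $c_jk^{-1/2}1_A$, where $A$ is a union of at most $k$ of these intervals. Put $\mathcal F=\bigcup_{j\ge1}\mathcal F^{(j)}$.

To check that $\mathcal F$ is Donsker, let $Z_t=\sqrt t(P_t-P)$. For such a set $A$,
$$|Z_t(A)|\le\sqrt t,\qquad|Z_t(A)|\le k^{3/4}\Big(\sum_IZ_t(I)^4\Big)^{1/4},$$
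where $I$ runs over the $k^6$ intervals. Since $EZ_t(I)^4\le3P(I)^2+P(I)/t$,
$$E\|Z_t\|_{\mathcal F^{(j)}}\le c_j\min\big\{(t/k)^{1/2},\,(3k^{-5}+k/t)^{1/4}\big\}.$$
The sum of these bounds over $j\ge J$ is at most $Cc_J$, uniformly in $t$. The remaining functions form a finite class. So $Z_t$ is asymptotically tight in $\ell^\infty(\mathcal F)$, and $\mathcal F$ is Donsker.

Given $n$, choose $j$ with $\sqrt n\le k<2\sqrt n$. Then $c_j\ge\epsilon_n$ and $k^6\ge n^3$. With probability at least $1-1/n$, the observations lie in different intervals. On that event, (4.3) gives
$$\|\Delta_n\|_{\mathcal F}\ge\frac{c_jk^{-1/2}\min(k,|\nu_n-m|)}{\max(n,|W'|)}\gtrsim_p\epsilon_nn^{-3/4}.\qquad∎$$

## 5. CONCLUDING REMARKS

The exponent $3/4$ of RPK is the right one for Donsker classes taken together. For distribution functions and half-spaces it results from reading both resamples from one stream. For these classes the best coupling attains the rates of Theorems 4.2(i) and 4.3, which are exact for the distributions in Theorem 4.5.

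The results have three limitations. First, the rate (1.2), like (1.1), is proved in probability. In mean we have proved $o(n^{-3/4})$, and we do not know whether (1.2) holds in mean. Second, Theorem 3.1 treats symmetric sizes within $O_p(\sqrt n)$ of $n$. This includes the sequential scheme, but not all the random sizes allowed in Theorem 3.2 of RPK. Third, we have not shown that the logarithmic factors in Theorems 4.2(ii) and 4.4 are necessary.
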